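# Wave absorbers in vehicular formations: how many vehicles must know the reference?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formation of $N$ identical linear vehicles, with two integrators in the open loop, runs a stable symmetric control law on a graph of bounded degree. Only $m$ informed vehicles know the reference trajectory and may change their control. For vertex-transitive graphs we determine, up to logarithmic factors in both quantities, how many informed vehicles are needed for a prescribed large disturbance gain. The lower bound holds for every control of the informed vehicles, including centralized and nonlinear control. The upper bound is attained by wave absorbers of logarithmic order, which are designed from a model of the formation and do not communicate. On a large $d$-dimensional grid with $\sqrt N\le m\le cN$, the optimal gain and the optimal integrated squared transient error are $(N/m)^{\theta}$ up to powers of $\ln N$. Here $\theta=1$ for $d=1$, $\theta=2/3$ for $d=2$ and $\theta=1/2$ for $d\ge3$. In every dimension, leaders that track the reference exactly have a strictly larger exponent.

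## 1. INTRODUCTION

### 1.1. Vehicular formations

Most vehicles in a large formation measure only their positions relative to a few neighbours. The reference trajectory enters through a small set of informed vehicles. These are usually modelled as *rigid leaders*, which follow the reference exactly.

With symmetric coupling, the performance is then limited by the least eigenvalue of the grounded Laplacian. One rigid leader in a graph of bounded degree gives a stability margin $O(1/N)$ [4]. Scaling laws for lattices were derived in [6], and limits on coherence under local feedback in [1]. Asymmetric gains improve the margin [5, 6], but they alter the controller of every vehicle. Here the uninformed vehicles are left untouched.

### 1.2. Wave absorption

Martinec, Herman, Hurák and Šebek [9] brought wave-based control [12] to platoons. Their end vehicle separates the wave it has launched from the wave that returns, and absorbs the latter. In their simulations the settling time grows linearly with the platoon length, against quadratically with a rigid leader. The wave description was later extended to non-identical agents [11] and to general graphs [10]. Pates [15] obtained length-independent responses for a particular loop by changing only the last controller.

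A platoon is special, because every wave reaches one of its ends. In a planar formation a wave can pass an absorber by. It is therefore unclear how many absorbers are needed, where they should be, and whether some other controller could do much better. We know of no earlier work that settles these questions.

### 1.3. Objective of the paper

Let $\nu_l^2$, with $\nu_l\ge0$, be the eigenvalues of the graph Laplacian. For a small rate $\delta>0$ put $\Lambda=\ln(N/\delta)$ and

$$
M(\delta)=\max_{0\le\omega\le\sqrt\delta}\#\{l:|\nu_l-\omega|\le\delta\}+\sum_l\frac{\delta^2}{\delta^2+\nu_l^2}. \tag{1}
$$

Under the assumptions of Section 2, we prove the following about the $L_2$ gain from disturbances to velocity and spacing errors.

a) On a vertex-transitive graph, fewer than $M(\delta)/5$ informed vehicles cannot achieve a gain below $c/\delta$, however they are placed and controlled.

b) On the same graph, $O(\Lambda M(\delta))$ non-communicating absorbers of order $O(\Lambda)$ achieve a gain $O(\Lambda^2/\delta)$, provided that $\Lambda M(\delta)\le cN$.

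c) Both bounds have versions for arbitrary graphs of bounded degree. On grids they give the exponents stated in the abstract.

Several ingredients are borrowed. The lower bound is a quantitative Hautus test [7], close to the wave-packet criterion of [16]. Spectral obstructions to control with few inputs were studied in terms of control energy in [13, 14]. Letting a scatterer respond to the field produced by everything except itself goes back to Foldy [3]. Random sampling was used for time-varying actuator schedules in [17], and our estimate for random submatrices follows the method of [2, 18].

Sections 2 and 3 set up the model and the spectral quantities. Section 4 proves the lower bound, and Section 5 constructs the absorbers. Section 6 evaluates the results on grids. Three appendices contain the technical derivations.

## 2. LOCAL CONTROL OF THE FORMATION VEHICLES

The vehicles are the vertices of a connected undirected graph with degrees at most $\Delta$ and Laplacian $L$. Let $x_j$ be the deviation of vehicle $j$ from its reference trajectory, with $x(0)=0$. Every vehicle has dynamics $P(s)$ and controller $C(s)$. In the Laplace domain,

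$$
X=\frac{W}{s^2}+P(s)C(s)\,(-LX+BU).
$$

The disturbance $w_j$ is the acceleration error that vehicle $j$ would have without feedback. The columns of $B$ are the unit vectors $e_j$, $j\in S$, where $S$ is the set of informed vehicles. Only these vehicles have an additional input $u_j$. With $\zeta=1/(PC)$ and $a=\zeta/s^2$, the model becomes

$$
(\zeta(s)+L)X=a(s)W+BU. \tag{2}
$$

Throughout, $PC$ is real rational, strictly proper and minimally realized, and two assumptions hold.

**(A1)** In a suitable unit of time, $\zeta(s)=s^2-\beta s^3+O(s^4)$ as $s\to0$, with $\beta>0$.

**(A2)** For $0\le\lambda\le2\Delta$, all zeros of $\zeta+\lambda$ have negative real part, except for the double zero at the origin when $\lambda=0$.

These assumptions cover the double integrator with a PD controller with positive gains. They also cover the model of [9], $P=1/(s^2+\xi s)$ and $C=(k_{\rm p}s+k_{\rm i})/s$, with positive parameters and $\xi k_{\rm p}>k_{\rm i}$.

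The sum of the squared velocity and spacing errors is $E(t)=\|\dot x\|^2+x^TLx$. We use two criteria:

$$
\Gamma^2=\sup_{w\ne0}\frac{\int_0^\infty E\,dt}{\int_0^\infty\|w\|^2dt},
\qquad
J=\sup_{W(s)\equiv v\ne0}\frac{\int_0^\infty E\,dt}{\|v\|^2}.
$$

Thus $\Gamma$ is the $L_2$ gain. The impulse $W\equiv v\in\mathbb R^N$ starts the vehicles with velocity errors $v$, so $J$ measures the duration of the worst transient. A constant vector $v$ corresponds to the acceleration manoeuvre of [9].

We write $f\lesssim g$ or $f=O(g)$ when the inequality holds up to a constant depending only on $\zeta$ and $\Delta$. The letters $c$ and $K$ denote small and large positive constants of this kind. Always $0<\delta\le\delta_0$, where $\delta_0$ is a sufficiently small such constant. Matrix norms are spectral norms, and

$$
\|Y\|_s^2=|s|^2\|Y\|^2+Y^*LY .
$$

## 3. MODAL OVERLAP

By (A1), a mode of low frequency $\nu$ decays on its own at a rate of about $\beta\nu^2/2$. To reach a rate of order $\delta$, the informed vehicles must therefore handle the modes with $\nu\le\sqrt\delta$. Within time $1/\delta$, they cannot separate frequencies that differ by less than $\delta$. This explains the first term of (1), which we denote by $M_1(\delta)$. In structural acoustics, the number of modes per damping bandwidth is called the *modal overlap* [8].

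The second term of (1) accounts for the local deformation around a vehicle that pushes on the formation. It equals $\sum_jg_j$, where

$$
g_j=\delta^2\,[(\delta^2+L)^{-1}]_{jj}.
$$

Let $\varphi_l$ be real orthonormal eigenvectors of $L$. Let $\mu_j$ be the probability measure with mass $\varphi_l(j)^2$ at $\nu_l$. The local version of (1) is

$$
\kappa(\delta)=\max_j\Big(\max_{0\le\omega\le\sqrt\delta}\mu_j([\omega-\delta,\omega+\delta])+g_j\Big).
$$

The constant eigenvector gives $\kappa(\delta)\ge1/N$. On a vertex-transitive graph all $\mu_j$ coincide, so $N\kappa(\delta)=M(\delta)$.

## 4. LIMITS ON EVERY CONTROL OF THE INFORMED VEHICLES

A *strategy* is any rule for moving the informed vehicles. It may be nonlinear, use the whole state and know the disturbance in advance. This section uses only the equations of the uninformed vehicles.

**Theorem 1.** *If*

$$
|S|<\max\Big\{M_1(\delta),\ \tfrac14N\min_jg_j\Big\},
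$$

*then every strategy has $\Gamma\gtrsim1/\delta$ and $J\gtrsim1/\delta$. On a vertex-transitive graph, the hypothesis holds whenever $|S|<M(\delta)/5$.*

The proof constructs two test vectors for the following lemma.

**Lemma 1.** *Let $s=\delta+\mathrm i\omega$ with $0\le\omega\le\sqrt\delta$. Suppose that a real vector $\psi\neq0$ vanishes on $S$ and satisfies*

$$
|\psi^T(\zeta(s)+L)Y|\lesssim\delta\,\|\psi\|\,\|Y\|_s\qquad\text{for all }Y\in\mathbb C^N. \tag{3}
$$

*Then every strategy has $\Gamma\gtrsim1/\delta$ and $J\gtrsim1/\delta$.*

*Proof.* Apply the disturbance $w(t)=f(t)\psi$. We may assume $\int E\,dt<\infty$. The Cauchy–Schwarz inequality gives $\|X(s)\|_s^2\le(2\delta)^{-1}\int E\,dt$. Since $\psi^TB=0$, equation (2) gives

$$
a(s)\hat f(s)\|\psi\|^2=\psi^T(\zeta(s)+L)X(s).
$$

As $a(0)=1$ and $s$ is small, (3) implies

$$
\int_0^\infty E\,dt\gtrsim|\hat f(s)|^2\|\psi\|^2/\delta .
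$$

A unit impulse has $\hat f=1$, which proves the bound on $J$. For $f(t)=e^{-\delta t}\cos\omega t$ we have $\operatorname{Re}\hat f(s)=\int f^2dt\ge1/(4\delta)$. Hence $|\hat f(s)|^2\ge(4\delta)^{-1}\int f^2dt$, which proves the bound on $\Gamma$. ∎

### 4.1. A wave that the informed vehicles miss

Suppose that $|S|<M_1(\delta)$. Then some window $|\nu_l-\omega|\le\delta$ contains more than $|S|$ modes, so a nonzero real combination $\psi$ of them vanishes on $S$. For $s=\delta+\mathrm i\omega$ and $\nu$ in this window,

$$
|\zeta(s)+\nu^2|\le|s-\mathrm i\nu|\,|s+\mathrm i\nu|+O(|s|^3)\lesssim\delta|s|. \tag{4}
$$

Thus $\|(\zeta+L)\psi\|\lesssim\delta|s|\|\psi\|$, and (3) holds.

### 4.2. A load that the informed vehicles cannot carry

Suppose that $|S|<\frac14N\min_jg_j$, and take $s=\delta$. The vector $\phi_j=\delta^2g_j^{-1}(\delta^2+L)^{-1}e_j$ equals one at $j$, and $\|\phi_j\|_\delta^2=\delta^2/g_j$. Define, entry by entry,

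$$
\phi=\min\{1,\max_{j\in S}|\phi_j|\}.
$$

Each squared entry of $\phi$ is at most the sum of the corresponding squared entries of the $\phi_j$. The same is true of squared differences along edges. Therefore

$$
\|\phi\|_\delta^2\le\sum_{j\in S}\delta^2/g_j<N\delta^2/4 .
$$

The vector $\psi=\mathbf 1-\phi$ vanishes on $S$. It satisfies $\|\psi\|\ge\sqrt N/2$ and $\psi^TL\psi=\phi^TL\phi\le\delta^2\|\psi\|^2$. Since $|\zeta(\delta)|\lesssim\delta^2$, the Cauchy–Schwarz inequality gives (3). This completes the proof of Theorem 1. ∎

## 5. WAVE-ABSORBING CONTROLLER

### 5.1. Absorption of the incident wave

If every vehicle were informed, the weak feedback $U=-(2\sigma s+\sigma^2)X$ would replace $s^2$ by $(s+\sigma)^2$ and damp every slow mode at rate $\sigma$. A fraction $\rho$ of the vehicles must push $1/\rho$ times harder to have the same effect. A vehicle that pushes so hard may measure mostly its own local deformation. We subtract this *near field* and apply the feedback to what remains. This plays the role of the separation of launched and returning waves in [9].

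Fix any $\kappa\ge\kappa(\delta)$, a small constant $c_1$ and a large constant $K_0$. Put

$$
\rho=K_0\Lambda\kappa,\qquad \sigma=\frac{c_1\delta}{\Lambda^2},\qquad r=\frac{\sqrt\delta}2,\qquad q=\lceil3\Lambda\rceil+1,
$$

and

$$
\Sigma(s)=\frac{2\sigma s+\sigma^2}{(1+8s/r)^q}.
$$

Let $\Pi$ be the projection onto the slow modes, $\nu_l^2\le\delta$, and let $Q=I-\Pi$. Inverses multiplied by $Q$ are taken on the range of $Q$. The response of the fast modes is

$$
H(s)=Q(\zeta(s)+L)^{-1}.
$$

For $|s|\le r$ we have $|\zeta(s)|\le\delta/2$. Hence $H$ is analytic there, and $\|LH\|\le2$.

Let $h_j(s)$ be the Taylor polynomial of $H_{jj}(s)$ at $0$ of degree at most $q-2$. The absorber on vehicle $j$ is

$$
U_j=-\frac{\Sigma(s)}{\rho}\,\big(X_j-h_j(s)U_j\big). \tag{5}
$$

Equivalently,

$$
U_j=-\frac{2\sigma s+\sigma^2}{\rho(1+8s/r)^q-(2\sigma s+\sigma^2)h_j(s)}\,X_j .
$$

This is a real, strictly proper controller of order $q$. Its only input is the vehicle's own deviation from the reference.

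**Theorem 2.** *The constants $c_1,K_0,\delta_0$ can be chosen, depending only on $\zeta$ and $\Delta$, so that the following holds. If $\rho\le1$, there is a set $S$ with $|S|\le10\rho N$ for which the formation with the absorbers (5) has these properties.*

*(a) All closed-loop poles satisfy $\operatorname{Re}s<-\sigma/2$.*

*(b) $\Gamma\lesssim\Lambda^2/\delta$.*

*(c) After an impulse $W\equiv v$ with $v$ a constant vector,*

$$
\int_0^\infty e^{\sigma t}E(t)\,dt\lesssim\frac{\Lambda^3}{\delta}\|v\|^2 .
$$

*The same bound holds for every $v$, and hence $J\lesssim\Lambda^3/\delta$, if in addition*

$$
\delta^{5/2}\|QL^{-1}e_j\|^2\le\kappa\qquad\text{for all }j. \tag{6}
$$

**Corollary.** *Let the graph be vertex-transitive, let $T\ge K$, and let $m\le cN/\ln(NT)$. If some strategy with $m$ informed vehicles achieves $\Gamma\le T$, then $O(m\ln(NT))$ absorbers achieve $\Gamma\lesssim T\ln^2(NT)$.*

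*Proof.* Take $\delta$ to be a small constant multiple of $1/T$. Theorem 1 forces $M(\delta)\le5m$. Apply Theorem 2 with $\kappa=5m/N$. ∎

The rest of this section proves Theorem 2. The constants are fixed in the order $c_1$, then $\varepsilon$ (introduced below), then $K_0$, then $\delta_0$. Implied constants in the proof do not depend on $\varepsilon$ or $K_0$.

### 5.2. Properties of the filter

Define

$$
\mathbb H=\{s:\operatorname{Re}s\ge-\sigma/2\},\qquad D=\{s\in\mathbb H:|s|\le r\},\qquad p=s+\sigma .
$$

On $\mathbb H$ we have $\operatorname{Re}p\ge\sigma/2$ and $|s|\le|p|$. On $D$ we also have $|p|\le\sqrt\delta$. Appendix A proves the following estimates.

**Lemma 2.** *If $c_1$ is small enough, there is a constant $s_0>0$ such that:*

*(i) On $\mathbb H$, $|\Sigma|\le4\sigma|p|$.*

*(ii) On $D$, $|\Sigma|\,|H_{jj}-h_j|\le2\rho\delta^3$. On $\mathbb H\setminus D$, $|\Sigma h_j|\le2\rho\delta^3$ and $|\Sigma|\le\rho\delta^4$.*

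*(iii) For $s\in\mathbb H$ with $|s|\le s_0$, and all $\lambda\ge0$,*

$$
|\zeta+\Sigma+\lambda|\gtrsim|p|^3+|p^2+\lambda| .
$$

We will also use

$$
\frac{|p|+\nu}{|p^2+\nu^2|}\le\Phi_s(\nu):=\frac1{|p-\mathrm i\nu|}+\frac1{|p+\mathrm i\nu|}\le\frac4\sigma
\qquad(s\in\mathbb H,\ \nu\ge0). \tag{7}
$$

Write $\Phi=\Phi_s(\sqrt L)$ and

$$
A=A(s)=(\sigma|p|)^{1/2}\,\Pi\,|p^2+L|^{-1/2}.
$$

This real symmetric matrix weights the slow modes by their closeness to resonance. It is invertible on the range of $\Pi$. By (7), $A^2\preceq\sigma\Phi\preceq4I$.

### 5.3. Placement of the absorbers

The absorbers must sample the resonant modes evenly, and their near fields must interact only weakly. Put $\tilde B=B/\sqrt\rho$.

**Lemma 3.** *Given $\varepsilon>0$, let $K_0$ be large enough and then $\delta_0$ small enough. If $\rho\le1$, there is a set $S$ with $|S|\le10\rho N$ such that, for all $s\in D$,*

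$$
\|A(\tilde B\tilde B^T-I)A\|\le\varepsilon, \tag{8}
$$

$$
|\Sigma|\,\|\tilde B^T(H-\operatorname{diag}H)\tilde B\|\le\varepsilon, \tag{9}
$$

$$
\|QL^{-1/2}\tilde B\|\lesssim\delta^{-1}. \tag{10}
$$

*Moreover, $\eta:=\|QL^{-1}\tilde B\|\lesssim\delta^{-3/2}$, and $\eta\lesssim\delta^{-5/4}$ if (6) holds.*

The construction, given in Appendix B, selects each vehicle with probability $\rho$ and then discards strongly interacting pairs. It succeeds with probability at least $1/2$.

### 5.4. Stability and disturbance gain

Fix $s\in\mathbb H$, and let $(X,U)$ be any solution of (2) and (5). Write $h=\operatorname{diag}(h_j)_{j\in S}$.

*High frequencies, $s\notin D$.* Let $R=(\zeta+L)^{-1}$ and $X^0=aRW$. For $r<|s|\le s_0$, Lemma 2 gives

$$
|\zeta+\lambda|\gtrsim|p|^3+|p^2+\lambda|,
$$

because $|\Sigma|\le\delta^4$ is negligible against $|p|^3\ge r^3$.

For $|s|\ge s_0$ and $\lambda\in[0,2\Delta]$ we have $|\zeta+\lambda|\gtrsim1+|\zeta|$. Indeed, the ratio of the two sides is continuous on the Riemann sphere and equals one at infinity. By (A2) it has no zero with $\operatorname{Re}s\ge0$ and $|s|\ge s_0$, and compactness extends the bound to $\operatorname{Re}s\ge-\sigma/2$. In particular, $R$ and $aR$ are regular at any pole of $\zeta$ in this region.

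In both ranges, $\|R\|\lesssim\delta^{-3/2}$ and $\|X^0\|_s\lesssim\|\Phi W\|$. The latter uses (7) in the first range and $\Phi_s(\nu_l)\gtrsim1/|s|$ in the second. Substituting $X=X^0+RBU$ into (5) gives

$$
\big[I+\rho^{-1}\Sigma\,(B^TRB-h)\big]U=-\rho^{-1}\Sigma B^TX^0 .
$$

By Lemma 2(ii), the bracket is $I+O(\delta^{5/2})$ and $\|U\|\le2\delta^4\|X^0\|$. Hence

$$
\|RBU\|_s\lesssim(1+|s|)\delta^{5/2}\|X^0\|\lesssim\|X^0\|_s,
$$

and so

$$
\|X\|_s\lesssim\|\Phi W\|\qquad(s\in\mathbb H\setminus D). \tag{11}
$$

*Low frequencies, $s\in D$.* Put $\tilde U=\sqrt\rho\,U$, and write $\Pi X=AY$ with $Y$ in the range of $\Pi$. The fast part of (2) is

$$
QX=H(aW+\tilde B\tilde U).
$$

Substitution into (5) gives

$$
(I+\Xi)\tilde U=-\Sigma\,\tilde B^T(AY+aHW),\qquad
\Xi=\Sigma\,(\tilde B^TH\tilde B-h/\rho). \tag{12}
$$

By (9) and Lemma 2(ii), $\|\Xi\|\le2\varepsilon$. This is where the subtraction of the near field is used.

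The slow part of (2) is $(\zeta+L)AY=a\Pi W+\Pi\tilde B\tilde U$. Add $\Sigma AY$ to both sides, insert (12) and multiply by $A/(\sigma|p|)$. The result is

$$
\begin{aligned}
\frac{\zeta+\Sigma+L}{|p^2+L|}\,Y
={}&\frac{aAW}{\sigma|p|}
+\frac{\Sigma}{\sigma|p|}\Big[A^2-A\tilde B(I+\Xi)^{-1}\tilde B^TA\Big]Y\\
&-\frac{a\Sigma}{\sigma|p|}A\tilde B(I+\Xi)^{-1}\tilde B^THW .
\end{aligned}
$$

The left side has norm $\gtrsim\|Y\|$ by Lemma 2(iii). By (8), $\|A\tilde B\|^2\le5$ and the square bracket is $O(\varepsilon)$. Also $|\Sigma|\le4\sigma|p|$. We now fix $\varepsilon$ small enough to move the bracketed term to the left. Together with (12), this gives

$$
\|Y\|+\frac{\|\tilde U\|}{\sigma|p|}\lesssim\frac{\|AW\|}{\sigma|p|}+\|\tilde B^THW\| . \tag{13}
$$

It remains to convert (13) into a bound on $\|X\|_s$. From $|s|^2+\lambda\le2|p|^2+|p^2+\lambda|$ we obtain $\|AY\|_s\lesssim|p|\|Y\|$. For every vector $y$ we have $\|Hy\|_s\lesssim\|QL^{-1/2}y\|$, so (10) yields

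$$
\|QX\|_s\lesssim\delta^{-1/2}\|QW\|+\delta^{-1}\|\tilde U\| .
$$

Finally, $\|\tilde B^THW\|\le2\eta\|QW\|$. Since $\sigma\le\delta$ and $|p|\le\sqrt\delta$, we conclude that

$$
\|X\|_s\lesssim\sigma^{-1}\|AW\|+(\delta^{1/2}\eta+\delta^{-1/2})\|QW\|\qquad(s\in D). \tag{14}
$$

*Conclusion of the proof.* For $W=0$, the estimates force $X=0$ and $U=0$ at every $s\in\mathbb H$. So there is no closed-loop pole in $\mathbb H$, which is (a).

The right sides of (11) and (14) are $O(\|W\|/\sigma)$. Taking $s$ on the imaginary axis proves (b).

For (c), Plancherel's theorem gives

$$
\int_0^\infty e^{\sigma t}E\,dt=\frac1{2\pi}\int_{\mathbb R}\|X(s)\|_s^2\,d\omega,\qquad s=-\sigma/2+\mathrm i\omega .
$$

Uniformly in $\nu$,

$$
\int_{\mathbb R}\Phi_s(\nu)^2\,d\omega\lesssim\frac1\sigma,\qquad \int_{|\omega|\le r}\Phi_s(\nu)\,d\omega\lesssim\Lambda .
$$

Expand $v$ in eigenvectors and use $A^2\preceq\sigma\Phi$. Then (11) and the first term of (14) contribute $O(\Lambda\|v\|^2/\sigma)$. The second term of (14) vanishes when $v$ is constant. Under (6) it is $O(\delta^{-3/4}\|v\|)$ on an interval of length at most $\sqrt\delta$, so it contributes $O(\|v\|^2/\delta)$. ∎

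## 6. EVALUATION OF THE PERFORMANCE

### 6.1. Grid formations

Consider the grid $\{1,\dots,n\}^d$ with free boundary, so that $N=n^d$ and $\Delta=2d$. Put

$$
\theta=\max\Big\{\frac2{d+1},\frac12\Big\}.
$$

**Theorem 3.** *Let $1\le m\le cN$.*

*(a) Every strategy with at most $m$ informed vehicles has $\Gamma\gtrsim(N/m)^\theta$ and $J\gtrsim(N/m)^\theta$.*

*(b) If $m\ge Kn^{(d-1)/2}\ln N$, then at most $m$ absorbers (5) achieve*

$$
\Gamma\lesssim(N/m)^\theta\ln^3N,\qquad J\lesssim(N/m)^\theta\ln^4N .
$$

*(c) Let $d=2$ and $\epsilon>0$. If $m\ge N^\epsilon$ and $N$ is large enough in terms of $\epsilon$ and $\zeta$, then at most $m$ absorbers achieve $\Gamma,J\le(N/m)^{2/3}N^\epsilon$.*

*For $d\le2$, parts (b) and (c) remain true with $h_j=0$, so that each absorber is a filtered PD controller.*

The proof is in Appendix C. For large $N$, the condition in (b) holds whenever $m\ge\sqrt N$.

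### 6.2. Rigid leaders and regular placement

Suppose that $m$ informed vehicles, $1\le m\le cN$, are rigid leaders. Then $X$ vanishes on $S$, and Lemma 1 needs (3) only for vectors $Y$ that vanish on $S$. Let $\lambda_{\rm g}$ be the least eigenvalue of the grounded Laplacian, and let $\psi$ be its eigenvector extended by zero. With $\delta=\lambda_{\rm g}$ and $\omega=\sqrt\delta$, estimate (4) gives $\Gamma,J\gtrsim1/\lambda_{\rm g}$.

Testing with the indicator of the uninformed vehicles gives $\lambda_{\rm g}\le\Delta m/(N-m)$ on every graph. On a path, eigenvalue interlacing gives $\lambda_{\rm g}\le(\pi m/N)^2$.

Placement matters as well. Cut the grid into cubes whose side $b$ is a large odd divisor of $n$, and inform the centre of each cube. The eigenvector $\cos(\pi(j_1-\frac12)/b)$ vanishes at all these centres and has frequency $\nu\le\pi/b$. Lemma 1 with $\delta=\nu^2$ and $\omega=\nu$ gives $\Gamma,J\gtrsim b^2=(N/m)^{2/d}$ for every strategy.

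**Table 1.** Growth of $\Gamma$ and $J$ on grids, for $m$ as in Theorem 3(b).

| Dimension | Rigid leaders, any placement (lower bound) | Cube centres, any control (lower bound) | Optimum, reached by absorbers (up to logarithms) |
|---|---|---|---|
| 1 | $(N/m)^2$ | $(N/m)^2$ | $N/m$ |
| 2 | $N/m$ | $N/m$ | $(N/m)^{2/3}$ |
| 3 | $N/m$ | $(N/m)^{2/3}$ | $(N/m)^{1/2}$ |

## 7. CONCLUSIONS

The grounded Laplacian describes the limits of rigid leaders, but informed vehicles can do polynomially better. On vertex-transitive graphs their true limit is given by (1), up to logarithmic factors. On these graphs, and on grids in the range of Theorem 3(b), wave absorbers come within such factors of every possible strategy. In the plane this gives the exponent $2/3$, which neither rigid leaders nor the regular placement of Section 6.2 can reach.

The results are asymptotic, and the constants and logarithmic factors have not been optimized. The criteria are mean-square ones and do not exclude collisions. The design uses a model of the formation. For $d\ge3$ it also relies on cancelling the near field, and its sensitivity to model errors is not analysed here. On irregular graphs Theorems 1 and 2 both hold but need not match, and the optimum remains open.

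## Appendix A. Estimates for the filter

This appendix proves Lemma 2. Let $F=(1+8s/r)^{-q}$. On $\mathbb H$,

$$
|1+8s/r|\ge\max\{1-4\sigma/r,\ 8|s|/r\}.
$$

Since $q\sigma/r\lesssim\sqrt\delta$, we have $|1+8s/r|^{-k}\le2$ for $0\le k\le q+1$. Therefore $|F|\le2$. Integrating $F'$ from $0$ to $s$ gives $|F-1|\le16q|s|/r$. As $|2\sigma s+\sigma^2|=\sigma|s+p|\le2\sigma|p|$, part (i) follows.

For (ii), note that $2\sigma|p|\le|1+8s/r|$ on $\mathbb H$. Using $q\le2^{q-1}$ and $\rho\ge1/N$, we get

$$
q\,|\Sigma|\,(|s|/r)^{q-1}\le q\,8^{-(q-1)}\le4^{-(q-1)}\le(\delta/N)^4\le\rho\delta^4 . \tag{15}
$$

On $|s|\le r$ we have $|H_{jj}|\le2/\delta$, so the $k$th Taylor coefficient of $H_{jj}$ is at most $2\delta^{-1}r^{-k}$ in modulus. Hence

$$
|h_j|\le(2q/\delta)(|s|/r)^{q-1}\qquad\text{for }|s|\ge r .
$$

The difference $H_{jj}-h_j$ vanishes to order at least $q-1$ at zero, and its modulus is at most $2q/\delta$ on $|s|=r$. By the maximum principle, it is at most $(2q/\delta)(|s|/r)^{q-1}$ inside the disc. These bounds and (15) prove (ii).

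For (iii), assumption (A1) gives

$$
\zeta+\Sigma=p^2-\beta s^3+O(|s|^4)+(F-1)(2\sigma s+\sigma^2). \tag{16}
$$

We use $s^3=p^3+O(\sigma|p|^2)$, $-\operatorname{Re}(p^2)=|p|^2-2(\operatorname{Re}p)^2$ and $\operatorname{Re}(\lambda/p)\ge0$. They yield

$$
\operatorname{Re}\frac{\zeta+\Sigma+\lambda}{p}\ge\operatorname{Re}p+\beta|p|^2-O\Big(|p|\operatorname{Re}p+|p|^3+\frac{\sigma q|p|}r\Big).
$$

Since $q\sqrt\sigma/r\le10\sqrt{c_1}$, the error term is $O\big((|p|+\sqrt{c_1})(\operatorname{Re}p+|p|^2)\big)$, with a constant independent of $c_1$. For small $s_0$ and $c_1$ it follows that

$$
|\zeta+\Sigma+\lambda|\gtrsim|p|(\sigma+|p|^2).
$$

By (16), also $|\zeta+\Sigma-p^2|\lesssim|p|(\sigma+|p|^2)$. The triangle inequality now gives $|p^2+\lambda|\lesssim|\zeta+\Sigma+\lambda|$, which proves (iii). ∎

## Appendix B. Random placement of the absorbers

This appendix proves Lemma 3. We use the matrix Chernoff and Bernstein inequalities [19, Theorems 5.1.1 and 6.1.1] in the following form. Let $Y_j$ be independent positive semidefinite random matrices of size $n'$, with $\|Y_j\|\le\tau$ and $\|\sum_j\mathbb EY_j\|\le\mu$. Then

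$$
\mathbb E\Big\|\sum_jY_j\Big\|\le2\mu+\tau\ln n', \tag{17}
$$

$$
\mathbb E\Big\|\sum_j(Y_j-\mathbb EY_j)\Big\|\le\sqrt{2\mu\tau\ln(2n')}+\tau\ln(2n'). \tag{18}
$$

**Reduction to finitely many frequencies.** Direct differentiation shows that $A$ and $\Sigma H$ are Lipschitz on the convex set $D$, with constant $O(1/\sigma)$. Also $\|\tilde B\|^2\le N$. It therefore suffices to prove (8) and (9) with $\varepsilon/2$ on a net of mesh $\sigma\delta/N$, since the error off the net is $O(\delta)$.

Below, $\max_s$ runs over this net. We apply (17) and (18) to block-diagonal matrices with one block per net point. The norm then includes the maximum over the net, and $\ln(2n')\lesssim\Lambda$.

**Column norms.** Cover $[0,\sqrt\delta]$ by consecutive intervals of length $\delta$. Each has $\mu_j$-measure at most $\kappa$. We have $\sigma\Phi_s(\nu)\le4$ everywhere, and $\sigma\Phi_s(\nu)\le2\sigma/(k\delta)$ when $\nu$ is at distance at least $k\delta$ from $|\operatorname{Im}s|$. Summation gives

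$$
\|Ae_j\|^2\lesssim\kappa\Big(1+\frac\sigma\delta\ln\frac1\delta\Big)\lesssim\kappa . \tag{19}
$$

From $g_j\le\kappa$ we get

$$
\|QL^{-1/2}e_j\|^2\le2\kappa/\delta^2,\qquad\|QL^{-1}e_j\|^2\le2\kappa/\delta^3 . \tag{20}
$$

**Conflicts.** Put $\gamma_{jk}=\max_{s\in D}|\Sigma H_{jk}|$, which is symmetric in $j$ and $k$. On $D$ we have $|\Sigma|\le4\sigma\sqrt\delta$ and

$$
H=\sum_{t\ge0}(-\zeta)^tQL^{-t-1},\qquad|\zeta|\le\delta/2 .
$$

Minkowski's inequality and (20) give

$$
\Big(\sum_k\gamma_{jk}^2\Big)^{1/2}\le8\sigma\sqrt\delta\,\|QL^{-1}e_j\|\lesssim\frac{\sqrt\kappa}{\Lambda^2}.
$$

Say that distinct vertices *conflict*, written $j\sim k$, if $\gamma_{jk}>\kappa$. The largest number $n_{\rm c}$ of conflicts of a vertex then satisfies $n_{\rm c}\lesssim1/(\kappa\Lambda^4)$. Moreover, $\sum_{k\sim j}\gamma_{jk}\lesssim\Lambda^{-4}$.

Let $Z(s)$ be $\Sigma H$ with its diagonal and all conflicting entries set to zero. Its entries have modulus at most $\kappa$, and its rows and columns have squared norms $O(\kappa)$. Since $\|\Sigma H\|\lesssim\sqrt\delta$, the row and column sums of the removed part give

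$$
\|Z\|\lesssim\sqrt\delta+\Lambda^{-4}.
$$

**The set $S$.** Select each vertex independently with probability $\rho$, and let $\chi=\operatorname{diag}(\chi_j)$ record the selection. Discard every selected vertex that conflicts with another selected vertex. The remaining vertices form $S$, and $\mathbb E|S|\le\rho N$.

For decoupling, let $\chi'$ be an independent copy of $\chi$. Let $V$ be an independent, uniformly random set of vertices, with coordinate projection $I_V$. For fixed $V$, the selectors outside $V$ can be replaced by those of $\chi'$ without changing the joint distribution.

**Estimate for (9).** There are no conflicts in $S$, so the left side of (9) is at most $\|\chi Z\chi\|/\rho$. As $Z$ has zero diagonal, $Z=4\mathbb E_V[I_VZ(I-I_V)]$. Jensen's inequality gives

$$
\mathbb E\max_s\|\chi Z\chi\|\le4\,\mathbb E\max_s\|\chi Z\chi'\| .
$$

We apply (17) three times: to the columns of $\chi Z$ with $\chi$ fixed, to the rows of $Z$, and to the diagonal matrices $\chi_j\operatorname{diag}_k(|Z_{jk}|^2)$. This yields

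$$
\begin{aligned}
\mathbb E_{\chi'}\max_s\|\chi Z\chi'\|^2&\lesssim\rho\max_s\|\chi Z\|^2+\Lambda\max_{s,k}\|\chi Ze_k\|^2,\\
\mathbb E\max_s\|\chi Z\|^2&\lesssim\rho\max_s\|Z\|^2+\Lambda\kappa,\\
\mathbb E\max_{s,k}\|\chi Ze_k\|^2&\lesssim\rho\kappa+\Lambda\kappa^2 .
\end{aligned}
$$

Since $\Lambda\kappa/\rho=1/K_0$, the expected maximum of the left side of (9) is

$$
O\big(\sqrt\delta+\Lambda^{-4}+K_0^{-1/2}\big). \tag{21}
$$

**Estimate for (8).** Put $G_j=Ae_je_j^TA$. Then $\sum_jG_j=A^2\preceq4I$, and $\|G_j\|\lesssim\kappa$ by (19). Inequality (18) gives

$$
\mathbb E\max_s\Big\|\rho^{-1}\sum_j\chi_jG_j-A^2\Big\|\lesssim K_0^{-1/2}.
$$

We must also bound the contribution of the discarded vertices. If $j$ is discarded, then with probability at least $1/4$ the set $V$ contains $j$ and omits a selected vertex that conflicts with $j$. Put $z_j=\min\{1,\sum_{k\sim j}\chi_k'\}$. Positivity of the $G_j$ and Jensen's inequality give the first inequality below. Applying (17) with $\chi'$ fixed gives the second:

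$$
\begin{aligned}
\mathbb E\max_s\Big\|\rho^{-1}\!\!\sum_{j\text{ discarded}}\!\!G_j\Big\|
&\le4\,\mathbb E\max_s\Big\|\rho^{-1}\sum_j\chi_jz_jG_j\Big\|\\
&\lesssim\mathbb E\max_s\Big\|\sum_jz_jG_j\Big\|+\frac1{K_0}.
\end{aligned}
$$

Now $\sum_jz_jG_j\preceq\sum_k\chi_k'\sum_{j\sim k}G_j$. The summands on the right, indexed by $k$, are independent and have norm $O(n_{\rm c}\kappa)$. Their total mean is at most $\rho n_{\rm c}A^2$. By (17), the expected maximum norm is $O(\rho n_{\rm c}+\Lambda\kappa n_{\rm c})=O(K_0\Lambda^{-3})$.

The expected maximum of the left side of (8) is therefore

$$
O\big(K_0^{-1/2}+K_0\Lambda^{-3}\big). \tag{22}
$$

**The remaining bounds.** By (17) and (20),

$$
\mathbb E\|QL^{-1/2}\tilde B\|^2\le\rho^{-1}\mathbb E\|QL^{-1/2}\chi\|^2\lesssim\frac1\delta+\frac{\Lambda\kappa}{\rho\delta^2}\lesssim\delta^{-2}.
$$

Under (6), the same argument gives $\mathbb E\eta^2\lesssim\delta^{-2}+\delta^{-5/2}$. The general bound on $\eta$ follows from (10), because $\|QL^{-1/2}\|\le\delta^{-1/2}$.

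We have bounded the means of at most five nonnegative random variables. By Markov's inequality, with probability at least $1/2$ none exceeds ten times its mean. Choose $K_0$ large, and then $\delta_0$ small, recalling that $\Lambda\ge\ln(1/\delta_0)$. This makes (21) and (22) smaller than $\varepsilon/20$ and proves the lemma. ∎

## Appendix C. Counting the modes of a grid

This appendix proves Theorem 3. The modes are products of cosines indexed by $l\in\{0,\dots,n-1\}^d$, and

$$
\nu_l^2=\sum_{i=1}^d4\sin^2\frac{\pi l_i}{2n},\qquad\frac{2|l|}n\le\nu_l\le\frac{\pi|l|}n,\qquad\varphi_l(j)^2\le\frac{2^d}N .
$$

Consequently,

$$
\#\{l:\nu_l\le t\}\gtrsim Nt^d\quad(0<t\le1),\qquad\#\{l:0<\nu_l\le t\}\lesssim Nt^d\quad(t>0). \tag{23}
$$

**Part (a).** The interval $[0,\sqrt\delta]$ is covered by $O(\delta^{-1/2})$ windows, so $M_1(\delta)\gtrsim N\delta^{(d+1)/2}$. Also $g_j\ge\delta^2/(\delta^2+2\Delta)$. The threshold in Theorem 1 is thus $\gtrsim N\delta^{1/\theta}$. Take $\delta$ to be a large constant multiple of $(m/N)^\theta$.

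**Part (b).** For $\nu_l\le2\sqrt\delta$ we have $\nu_l=\pi|l|/n+O(\delta^{3/2})$. The indices in one window therefore lie in a spherical shell of radius $O(n\sqrt\delta)$ and thickness $O(n\delta)$. Comparison with the volume of a slightly thicker shell gives

$$
M_1(\delta)\lesssim(1+n\sqrt\delta)^{d-1}(1+n\delta)\lesssim n^{(d-1)/2}+N\delta^{(d+1)/2}.
$$

Dyadic summation in (23) gives

$$
\sum_l\frac{\delta^2}{\delta^2+\nu_l^2}+\delta^{5/2}\sum_{\nu_l>\sqrt\delta}\nu_l^{-4}\lesssim1+N\delta^{1/\theta}. \tag{24}
$$

Since $\varphi_l(j)^2\le2^d/N$, both $\kappa\ge\kappa(\delta)$ and (6) hold once $N\kappa$ exceeds a constant multiple of $M_1(\delta)+N\delta^{1/\theta}$.

Choose

$$
\delta=c'\Big(\frac{m}{N\ln N}\Big)^{\theta},\qquad\kappa=\frac{m}{10K_0\Lambda N}.
$$

Then $\rho=m/(10N)$ and $\Lambda=O(\ln N+\ln(1/c'))$. The requirement on $\kappa$ is met if the constant $c'$ is small and the constant $K$ in (b) is then taken large. Theorem 2 proves (b).

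**Part (c).** For $d=2$, the integer $|l|^2$ takes $O(1+N\delta^{3/2})$ values within one window. By the divisor bound, each integer up to $2N$ has at most $N^{o(1)}$ representations as a sum of two squares. Hence

$$
M_1(\delta)\le N^{o(1)}(1+N\delta^{3/2}).
$$

Take $\delta=(m/N)^{2/3}N^{-\epsilon/2}$ and the same formula for $\kappa$. With (24), the requirement on $\kappa$ holds for large $N$, and Theorem 2 proves (c).

**Omitting $h_j$.** On $D$, (23) gives $|H_{jj}|\lesssim\delta^{-1/2}$ for $d=1$ and $|H_{jj}|\lesssim\ln(1/\delta)$ for $d=2$. Our choices satisfy $\rho\gtrsim\Lambda\delta^{1/\theta}$ and $|\Sigma|\lesssim\delta^{3/2}/\Lambda^2$. In both dimensions it follows that $|\Sigma H_{jj}|/\rho\lesssim\Lambda^{-2}$. Thus $\|\Xi\|\le2\varepsilon$ in (12) still holds with $h_j=0$, and the rest of Section 5.4 is unchanged. ∎

## References

[1] B. Bamieh, M. R. Jovanović, P. Mitra, S. Patterson, Coherence in large-scale networks: dimension-dependent limitations of local feedback, IEEE Trans. Automatic Control 57 (2012) 2235–2249.

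[2] J. Bourgain, L. Tzafriri, Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis, Israel J. Math. 57 (1987) 137–224.

[3] L. L. Foldy, The multiple scattering of waves. I, Physical Review 67 (1945) 107–119.

[4] H. Hao, P. Barooah, Decentralized control of large vehicular formations: stability margin and sensitivity to external disturbances, arXiv:1108.1409.

[5] H. Hao, P. Barooah, On achieving size-independent stability margin of vehicular lattice formations with distributed control, arXiv:1108.1844.

[6] H. Hao, P. Barooah, P. G. Mehta, Stability margin scaling laws for distributed formation control as a function of network structure, arXiv:1005.0351.

[7] M. L. J. Hautus, Controllability and observability conditions of linear autonomous systems, Indagationes Mathematicae 31 (1969) 443–448.

[8] R. H. Lyon, R. G. DeJong, Theory and Application of Statistical Energy Analysis, 2nd ed., Butterworth-Heinemann, 1995.

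[9] D. Martinec, I. Herman, Z. Hurák, M. Šebek, Wave-absorbing vehicular platoon controller, European Journal of Control 20 (2014); arXiv:1311.2095.

[10] D. Martinec, I. Herman, M. Šebek, Travelling waves in a multi-agent system with general graph topology, in: 5th IFAC NecSys Workshop, 2015, pp. 82–87.

[11] D. Martinec, I. Herman, M. Šebek, A travelling wave approach to a multi-agent system with a path-graph topology, Systems & Control Letters 99 (2017) 90–98.

[12] W. J. O'Connor, Wave-based analysis and control of lump-modeled flexible robots, IEEE Trans. Robotics 23 (2007) 342–352.

[13] A. Olshevsky, Eigenvalue clustering, control energy, and logarithmic capacity, Systems & Control Letters 96 (2016) 45–50.

[14] F. Pasqualetti, S. Zampieri, F. Bullo, Controllability metrics, limitations and algorithms for complex networks, IEEE Trans. Control of Network Systems 1 (2014) 40–52.

[15] R. Pates, Exploiting heterogeneity in the decentralised control of platoons, arXiv:2406.07271.

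[16] K. Ramdani, T. Takahashi, G. Tenenbaum, M. Tucsnak, A spectral approach for the exact observability of infinite-dimensional systems with skew-adjoint generator, J. Functional Analysis 226 (2005) 193–229.

[17] M. Siami, A. Olshevsky, A. Jadbabaie, Deterministic and randomized actuator scheduling with guaranteed performance bounds, IEEE Trans. Automatic Control 66 (2021) 1686–1701.

[18] J. A. Tropp, Norms of random submatrices and sparse approximation, Comptes Rendus Mathématique 346 (2008) 1271–1274.

[19] J. A. Tropp, An introduction to matrix concentration inequalities, Foundations and Trends in Machine Learning 8 (2015) 1–230.
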